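# On Sharp Submatrix Conditions for Sparse Representation in Pairs of Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feuer and Nemirovski showed that the constant in the Elad–Bruckstein condition $L<(\sqrt2-0.5)/M$, for $l_1$ recovery of $L$-term representations in a pair of real orthonormal bases, cannot be increased. We determine how far the condition can be improved by replacing the coherence $M$ with $\theta_s/s\le M$, where $\theta_s$ is the largest norm of an $s\times s$ submatrix of the cross-Gram matrix. The replacement is valid for $s/L\le(6-2\sqrt2)/7\approx0.453$, and at no larger ratio. We also find the best bound on $\theta_s$ for every ratio $s/L\ge1$; for $s=L$ it is $\sqrt7/4$. Sharpness is asymptotic in $L$, with the dimension unrestricted. For the intermediate ratios we obtain only upper and lower bounds.

**Index Terms**—Dictionary, restricted orthogonality, sparse representation, uncertainty principle.

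## I. INTRODUCTION

Elad and Bruckstein (EB) [1] and Feuer and Nemirovski [2], following Donoho and Huo [3], study two problems defined by orthogonal matrices $\Phi,\Psi\in\mathbb R^{N\times N}$ and a signal $S\in\mathbb R^N$:

$(P_0)$ Minimize $\|\gamma\|_0$ subject to $S=[\Phi,\Psi]\gamma$.

$(P_1)$ Minimize $\|\gamma\|_1$ subject to $S=[\Phi,\Psi]\gamma$.

Here $\|\gamma\|_0$ counts nonzero entries. For an integer $1\le L\le2N$, call the problems *equivalent at level $L$* if every $\gamma$ with $\|\gamma\|_0\le L$ is the unique solution of both for the signal it represents. Write
$$A=-\Psi^T\Phi,\qquad M=\max_{i,j}|A_{ij}|,\qquad c=\sqrt2-0.5 .$$

**Theorem 1** ([1], [2]): The problems are equivalent at level $L$ if $ML<c$. No larger constant can replace $c$.

This settles what the largest entry of $A$ can guarantee. Coherence conditions for other dictionaries appear in [4], [5]. The counterexample in [2], however, needs much more than one large entry: it contains a large block of rank one. This suggests measuring blocks. For a positive integer $s$, let
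$$\theta_s=\max_{|I|,|J|\le s}\|A_{I,J}\|, \tag{1}$$
where the norm is the spectral norm. Then $\theta_1=M$ and $\theta_s\le sM$. We ask for which $s$ Theorem 1 survives with $\theta_s/s$ in place of $M$, and what replaces it for large $s$.

Submatrix norms of this kind govern discrete uncertainty principles [6]. The quantity (1) is also the restricted orthogonality constant $\theta_{s,s}$ of Candès and Tao [7] for the dictionary $[\Phi,\Psi]$. The restricted isometry constants of this dictionary satisfy $\delta_s\le\theta_s\le\delta_{2s}$.

The closest earlier results concern arbitrary matrices. Each of the following conditions guarantees recovery and is sharp in that class:

- $\delta_{tL}<t/(4-t)$, for $t<4/3$ [8], [9];
- $\delta_{tL}<\sqrt{1-1/t}$, for $t\ge4/3$ [8], [10];
- $\delta_L+\theta_{L,L}<1$ [11].

We show that $\theta_s<cs/L$ suffices for pairs of bases whenever $s/L$ is at most
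$$t_0=\frac{\sqrt2-1}{c}=\frac{6-2\sqrt2}{7},$$
and that it fails to suffice at every larger ratio. In particular, for $s\le t_0L$, the general condition $\delta_{2s}<s/(2L-s)$ relaxes to $\delta_{2s}<cs/L$, a gain of a factor at least $\sqrt2$.

For $s\ge L$ we find the optimal bound on $\theta_s$, which comes from different examples. At $s=L$, the condition $\theta_L<1/2$ that follows from [11] becomes $\theta_L<\sqrt7/4\approx0.661$.

## II. MAIN RESULT

We first prove the two sufficient conditions and then construct the examples. The null vectors of $[\Phi,\Psi]$ have the form $x=(v,w)$ with $w=Av$. Call the $L$ entries of $x$ largest in absolute value its *head*, and the others its *tail*. A nonzero null vector is *bad* if its head has at least the $l_1$ norm of its tail.

**Proposition 2** ([2, Proposition 2]; see also [4]): The problems are equivalent at level $L$ if and only if there is no bad vector.

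The assumption $L<1/M$ in [2] serves only to give uniqueness in $(P_0)$. It can be dropped, since two vectors that represent the same signal cannot both be the unique solution of $(P_1)$.

For real $r>0$, let $\Pi_r=\{\pi\in[0,1]^N:\sum_i\pi_i\le r\}$ and define
$$T_r(u)^2=\max_{\pi\in\Pi_r}\sum_i\pi_iu_i^2,\qquad D_r(u)^2=\inf_{\pi\in\Pi_r}\sum_{u_i\ne0}\frac{u_i^2}{\pi_i}.$$
For integer $r$, $T_r(u)$ is the Euclidean norm of the $r$ largest entries of $u$. The norm $D_r$ is the support norm of [12], in the variational form of [13]. These two norms take the roles of $l_\infty$ and $l_1$ in [2]. The devices of averaging sparse vectors and moving large tail entries into the head come from [8]. Unmarked vector norms are Euclidean.

**Proposition 3:**

(a) With $\bar r=\max\{1,r/s\}$ and $\bar r'=\max\{1,r'/s\}$,
$$T_{r'}(Au)\le\theta_s\sqrt{\bar r\bar r'}\,D_r(u),\qquad \langle z,Au\rangle\le\theta_sD_s(z)D_s(u).$$
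The same holds for $A^T$.

In (b) and (c), suppose that the $k$ largest entries of $u\neq0$ have Euclidean norm $a$ and the others have $l_1$ norm $\ell$.

(b) Suppose $k<r$, or $k=r$ and $\ell=0$. Put $P^2=\ell^2/(r-k)$, with $0/0=0$. Then $u=u'+u''$, with disjoint supports and $\|u'\|\ge a$, so that for all real $\lambda,\mu$,
$$D_r(u'+\lambda u'')^2\le\|u'\|^2+\lambda^2P^2, \tag{2}$$
$$T_r(u)^2\ge2\mu\|u\|^2+(1-2\mu)\|u'\|^2-\mu^2P^2. \tag{3}$$

(c) If $k\ge1$, then
$$D_r(u)\le\max\{(a\sqrt k+\ell)/\sqrt r,\ a\sqrt{r/k}\}.$$
If $k\ge r$, then $T_r(u)\ge a\sqrt{r/k}$.

*Proof:* (a) The vertices of $\Pi_s$ are indicators of sets of size at most $s$. Hence $\pi\in\Pi_s$ is the mean of the indicator of a random set $J$ with $|J|\le s$. Take $\pi$ positive on the support of $u$. The vector with entries $u_i/\pi_i$ on $J$ and zero elsewhere has mean $u$ and mean squared norm $\sum u_i^2/\pi_i$.

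Convexity now gives $T_s(Au)\le\theta_sD_s(u)$. Sampling $z$ independently gives the bilinear bound. Finally, $\pi\in\Pi_r$ implies $\pi/\bar r\in\Pi_s$, so $T_r^2\le\bar rT_s^2$ and $D_s^2\le\bar rD_r^2$.

(b) Set $\pi_i=1$ on the $k$ largest entries. Elsewhere set $\pi_i=\min\{1,(r-k)|u_i|/\ell\}$, or zero if $\ell=0$. Then $\pi\in\Pi_r$. Let $u'$ be the part of $u$ where $\pi_i=1$. On the support of $u''$ we have $\sum u_i^2/\pi_i\le P^2$, which gives (2). Applying $\pi_i\ge2\mu-\mu^2/\pi_i$ there gives (3).

(c) Let $Y$ be the stated maximum. Set $\pi_i=a\sqrt{r/k}/Y$ on the $k$ largest entries and $\pi_i=\sqrt r|u_i|/Y$ on the others. Since the others are at most $a/\sqrt k$ in absolute value, $\pi\in\Pi_r$. Also $\sum u_i^2/\pi_i=Y(a\sqrt k+\ell)/\sqrt r\le Y^2$. For the last assertion, put $\pi_i=r/k$ on the $k$ largest entries and zero elsewhere. ∎

We can now extend the EB condition.

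**Proposition 4:** The problems are equivalent at level $L$ if
$$\theta_s<\min\{cs/L,\ \sqrt2-1\}.$$

*Proof:* Put $r=t_0L$ and $g=(1+\sqrt2)/2$. Then $L/r=g+1$ and $\bar r\theta_s<\sqrt2-1=1/(2g)$. Suppose $(v,w)$ is bad. By Proposition 3(a),
$$2gT_r(w)<D_r(v),\qquad 2gT_r(v)<D_r(w).$$

Let the head have $R^2r$ entries in $v$ and $\kappa r$ entries in $w$. By symmetry we may assume $\kappa\le R^2$. With $m=1-\kappa$, we have $R^2=g+m>1$.

Scale so that the head of $v$ has norm one, and let $\ell\sqrt r$ be the $l_1$ norm of the tail of $w$. If $\kappa\ge1$, let $a$ be the norm of the head of $w$. If $\kappa<1$, let $a=\|w'\|$, with $w'$ from Proposition 3(b).

In either case, badness bounds the $l_1$ norm of the tail of $v$ by $(R+a\sqrt\kappa-\ell)\sqrt r$. Define
$$X=2R+a\sqrt\kappa-\ell,\qquad d=2g/R,$$
and note that $2R-d=2m/R$ and $R<d$. Proposition 3(c) gives $T_r(v)\ge1/R$ and $D_r(v)\le X$. Therefore
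$$X\ge R,\qquad 2gT_r(w)<X,\qquad D_r(w)>d. \tag{4}$$

If $\kappa\ge1$, then (4) and Proposition 3(c) give $a\sqrt\kappa+\ell>d$ and
$$2ga/\sqrt\kappa<X<2m/R+2a\sqrt\kappa\le2a\sqrt\kappa .$$
This is impossible, because $\kappa\le(g+1)/2<g$. From now on $\kappa<1$.

*Step 1: a bound on $a$.* By Proposition 3(c) and (2), $D_r(w)\le\Delta(a,\ell)$, where
$$\Delta(a,\ell)=\begin{cases}a\sqrt\kappa+\ell,& ma<\ell\sqrt\kappa,\\[2pt] \sqrt{a^2+\ell^2/m},& ma\ge\ell\sqrt\kappa.\end{cases}$$
This function is continuous for $a,\ell\ge0$ and is at most $a+\ell$. Hence $\ell>d-a$. Taking $\mu=0$ in (3) gives $T_r(w)\ge a$, so (4) implies
$$a(\sqrt2-\sqrt\kappa)<2m/R=md/g.$$
Since $(\sqrt2-\sqrt\kappa)/g-m=(\sqrt\kappa-\sqrt2+1)^2\ge0$, we get $a<d/g^2$. In particular,
$$a^2<d^2/2. \tag{5}$$

*Step 2: reduction to $\Delta=d$.* Use (3) with $\mu=m/(2g^2)$ and $\|w\|=\|v\|\ge1$. By (4),
$$F:=4m+4(g^2-m)a^2-m\ell^2/g^2-X^2<0. \tag{6}$$

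Now regard $(a,\ell)$ as variables. Decrease $a$, keeping $\ell-a\sqrt\kappa$ and hence $X$ fixed, until $\Delta$ first equals $d$. This happens before either variable vanishes. Indeed, $\ell=0$ would give $\Delta\le a<d$, and $a=0$ would give $\Delta\le\ell\le R<d$.

We claim that $F$ does not increase along the way. By differentiation, it suffices to show that
$$4g^2(g^2-m)a\ge m\ell\sqrt\kappa. \tag{7}$$
On the second branch of $\Delta$, this follows from $4g^2(g^2-1)>1$. On the first branch, $a\sqrt\kappa+\ell\ge d$ and $\ell-a\sqrt\kappa\le R$ give
$$(g-m)\ell\le(3g+m)a\sqrt\kappa.$$
Then (7) follows from $4g^2>3g+1$ and
$$(g^2-m)(g-m)=(\kappa+g^2-1)(\kappa+g-1)\ge4\kappa\sqrt{(g^2-1)(g-1)}\ge\kappa.$$
Thus (5) and (6) hold at a point where $\Delta=d$.

*Step 3: the contradiction.* On the first branch, $\ell=d-a\sqrt\kappa$. Substituting this and $R^2=g+m$ in (6) gives the identity
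$$F=2(\sqrt2-1)\,m\left(\frac1R-2a\sqrt{2\kappa}\right)^2+2c\,(1-2\kappa)^2a^2. \tag{8}$$
So $F\ge0$, a contradiction.

On the second branch put $z=a^2/d^2$, so that $\kappa\le z<1/2$. By the Cauchy–Schwarz inequality,
$$\frac{\ell-a\sqrt\kappa}{d}=\frac{m-z}{\sqrt{m(1-z)}+\sqrt{\kappa z}}\ge m-z.$$
Substituting in (6), and using $X>0$, we obtain
$$R^2F/4\ge mg+(2g^2-m)^2z-\bigl(1+(g-1)\kappa+gz\bigr)^2. \tag{9}$$

The right side is concave in $z$. At $z=\kappa$, equality holds in (9) and $\ell=d-a\sqrt\kappa$, so the right side is nonnegative by (8). At $z=1/2$, its first two terms total at least $g+(2g^2-1)^2/2>3$, while the subtracted square is at most $(g+1/2)^2<3$. Hence $F\ge0$ on this branch too. ∎

Proposition 4 shows that a nearly rank-one block, as in [2], is unavoidable. If equivalence fails at a level $3\le L\le(1+\varepsilon)c/M$, then $\theta_s\ge sM/(1+\varepsilon)$ for $s=\lfloor t_0L\rfloor$. The extreme value $sM$ is attained only by a rank-one block with entries $\pm M$.

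For the second sufficient condition, define
$$f(t)=\begin{cases}\sqrt{7t}/4,&1\le t\le4/3,\\[3pt] \sqrt{1-(2-1/t)(\sqrt t-\sqrt{t-1})^2},&t\ge4/3.\end{cases}$$
With $\rho=\sqrt{1-1/t}$, the second line reads
$$f(t)^2=1-(1+\rho^2)(1-\rho)/(1+\rho).$$
The function $f$ is continuous and increasing.

**Proposition 5:** If $t=s/L\ge1$ and $\theta_s<f(t)$, the problems are equivalent at level $L$.

*Proof:* Suppose $x=(v,w)$ is bad, with $\|v\|=\|w\|=1$. Let the heads of $v$ and $w$ have $k_1L$ and $k_2L$ entries and norms $b$ and $a$, respectively. Let their tails have $l_1$ norms $\ell_1\sqrt L$ and $\ell_2\sqrt L$. Then $k_1+k_2=1$ and
$$\ell_1+\ell_2\le b\sqrt{k_1}+a\sqrt{k_2}. \tag{10}$$

Put $m_i=t-k_i$. Apply Proposition 3 with $r=s$ for $v$ and $r'=t'L$ for $w$, where $t'\ge t$. For $0\le\mu\le1/2$ this gives
$$2\mu+(1-2\mu)a^2-\frac{\mu^2\ell_2^2}{t'-k_2}\le\frac{t'}{t}\,\theta_s^2\left(1+\frac{\ell_1^2}{m_1}\right), \tag{11}$$
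provided that any zero denominator has a zero numerator.

*Case 1: $t\le9/8$.* By (10), either $\ell_1\le a\sqrt{k_2}$ or $\ell_2\le b\sqrt{k_1}$. By symmetry assume the former, and write $\ell_1=\zeta a\sqrt{k_2}$ with $0\le\zeta\le1$. Choose
$$1/t'=\tfrac34(1-\zeta)+\zeta/t,\qquad\mu=t'/4,$$
so that $t\le t'\le4/3$. Since $m_1\ge tk_2$, we have $\ell_1^2\le m_1\zeta a^2/t$. By (10) and the Cauchy–Schwarz inequality,
$$\ell_2^2\le\bigl(1+4(1-\zeta)a^2\bigr)\Bigl(k_1+\frac{1-\zeta}4k_2\Bigr)\le\bigl(1+4(1-\zeta)a^2\bigr)\frac{t'-k_2}{t'}.$$
These two bounds also verify the proviso in (11). Dividing (11) by $t'$, we get
$$\frac7{16}+\Bigl(\frac1t-\frac12\Bigr)\zeta a^2\le\frac{\theta_s^2}{t}\Bigl(1+\frac{\zeta a^2}{t}\Bigr).$$
For $t\le9/8$ we have $1/t-1/2\ge7/(16t)$. Hence $\theta_s^2\ge7t/16$, a contradiction.

*Case 2: $t>9/8$.* We first show that the two tails are comparable. Choose
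$$t'=\max\{t,4/3\},\qquad\rho=\sqrt{1-1/t'}\in[1/2,1),\qquad\mu=\rho/(1+\rho).$$
Then $1-2\mu=\mu^2/(t'-1)$, and
$$(t'/t)f(t)^2=2\mu-\mu^2/t'=G\mu^2,\qquad G=2/\rho+1+\rho^2\le21/4.$$
Since $\theta_s<f(t)$, (11) becomes
$$\frac1{t'}+\frac{a^2}{t'-1}<\frac{G\ell_1^2}{m_1}+\frac{\ell_2^2}{t'-k_2}.$$
By (10) and the Cauchy–Schwarz inequality, the left side is at least $(\ell_1+\ell_2)^2/(t'-k_2)$. It follows that $\ell_1>0$ and
$$\frac{\ell_2/m_2}{\ell_1/m_1}<\frac{G(t'-k_2)-m_1}{2m_2}\le\Lambda,$$
where $\Lambda=21/8$ for $t\ge4/3$ and $\Lambda=7/2$ for $t<4/3$. In the latter range, the numerator of the middle fraction is $(8-t)k_1+(7/4-t)k_2\le7m_2$.

Interchanging $v$ and $w$ bounds the reciprocal ratio by $\Lambda$ as well. Thus the numbers $y_i=\ell_i/m_i$ lie in an interval $[y,\Lambda y]$. Expanding $\sum m_i(y_i-y)(\Lambda y-y_i)\ge0$ and applying the arithmetic–geometric mean inequality gives the Kantorovich bound
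$$(2t-1)Q\le\frac{(1+\Lambda)^2}{4\Lambda}(\ell_1+\ell_2)^2,\qquad Q:=\frac{\ell_1^2}{m_1}+\frac{\ell_2^2}{m_2}. \tag{12}$$

We now rule out comparable tails. Split both $v$ and $w$ by Proposition 3(b) with $r=s$, and put $h=\|v'\|^2+\|w'\|^2$. By (10), $0<(\ell_1+\ell_2)^2\le h\le2$. Let
$$\lambda=2-\sqrt2,\qquad\tilde x=(\tilde v,\tilde w)=(v'+\lambda v'',\ w'+\lambda w'').$$
The symmetric orthogonal matrix $\begin{bmatrix}0&A^T\\A&0\end{bmatrix}$ fixes $x$, and $\|x\|^2=2$. It therefore dominates $xx^T-I$ as a quadratic form. Since $\lambda^2=2(1-\lambda)^2$,
$$2\langle\tilde w,A\tilde v\rangle\ge\langle x,\tilde x\rangle^2-\|\tilde x\|^2=h+(2-h)\bigl(\lambda^2-(1-\lambda)^2h\bigr)\ge h.$$
By Proposition 3(a) and (2), the left side is at most $\theta_s(h+\lambda^2Q)$. Combining this with (12) and $\theta_s<f(t)$ gives
$$(2t-1)\Bigl(\frac1{f(t)}-1\Bigr)<\lambda^2\frac{(1+\Lambda)^2}{4\Lambda}<\begin{cases}0.5,&t<4/3,\\0.43,&t\ge4/3.\end{cases} \tag{13}$$

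On $[1,4/3]$, the left side of (13) is concave and exceeds $0.51$ at both endpoints. For $t\ge4/3$, the inequality $(\sqrt t+\sqrt{t-1})^2\le2(2t-1)$ gives $f(t)^2\le1-1/(2t)$. The left side is then at least
$$\frac1{1+\sqrt{2t/(2t-1)}}\ge\frac1{1+\sqrt{8/5}}>0.44.$$
Both ranges contradict (13). ∎

To express sharpness, let $\tau(t)$ be the largest number such that, in every dimension and for every pair of bases, the conditions $s\ge tL$ and $\theta_s<\tau(t)$ imply equivalence at level $L$.

**Proposition 6:**

(a) $\tau(t)\le\min\{ct,\sqrt{7t}/4\}$ for all $t>0$.

(b) $\tau(t)\le f(t)$ for $t\ge4/3$.

(c) $\tau(t)<ct$ for every $t>t_0$.

*Proof:* We first show that it is enough to construct a matrix $B$ of norm one whose leading unit singular vectors $v$ and $w=Bv$ have a head heavier than the tail in $l_1$ norm.

Pad $B$ with zeros to size $p\times p$. Let $H$ be the symmetric orthogonal Sylvester–Hadamard matrix of order $2^j\ge p$. Let $U$ have the columns $He_i\otimes e_1$, $1\le i\le p$. Then $V=(H\otimes H)U$ has the columns $e_i\otimes He_1$. Define
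$$A=\begin{bmatrix}B&(I-BB^T)^{1/2}U^T\\ V(I-B^TB)^{1/2}&H\otimes H-V(I+B^T)U^T\end{bmatrix}.$$
The matrix $\operatorname{diag}(I,H\otimes H)A$ acts on $\mathbb R^p\oplus\operatorname{range}U$ as the Halmos dilation [14]
$$\begin{bmatrix}B&(I-BB^T)^{1/2}\\(I-B^TB)^{1/2}&-B^T\end{bmatrix},$$
and as the identity on the orthogonal complement. Hence $A$ is orthogonal.

Moreover, $A(v,0)=(w,0)$, and the entries of $A$ outside $B$ tend uniformly to zero as $j\to\infty$. So the pair $\Phi=I$, $\Psi=-A^T$ has a bad vector, and its $\theta_s$ tends to $\theta_s(B)$, defined by (1) with $B$ in place of $A$.

Our vectors and matrices will be piecewise constant, with lengths measured in a large unit $n$. A piece of length $\alpha$ and height $h$ stands for $\lfloor\alpha n\rfloor$ entries equal to $h/\sqrt n$. A matrix block of value $\beta$ has entries $\beta/n$. As $n\to\infty$, inner products become integrals. We omit the common factor $\sqrt n$ from $l_1$ norms and take $s=\lceil tL\rceil$.

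In (a) and (b) we take $B=wv^T$ with unit vectors $v,w$, so that $\theta_s(B)=T_s(v)T_s(w)$. We exhibit a set of length one that carries exactly half of the $l_1$ norm of $(v,w)$. With $n=(1-\eta)L$, the head then carries strictly more than half for all large $L$. Letting $L\to\infty$ and then $\eta\to0$ gives the bounds on $\tau$.

(a) First let $v$ and $w$ be constant, of lengths $\alpha=1/(c\sqrt2)$ and $2\alpha$. These are the proportions of the example in [2]. All of $v$ together with length $1-\alpha$ of $w$ carries half of the $l_1$ norm. The limiting value of $\theta_s(B)$ is at most $t/(\alpha\sqrt2)=ct$.

Next let $v$ and $w$ be constant, of lengths $1/7$ and $16/7$. Their $l_1$ norms total $5/\sqrt7$. All of $v$ together with length $6/7$ of $w$ carries $5/(2\sqrt7)$. The limiting value of $\theta_s(B)$ is at most $\sqrt{7t}/4$.

(b) Here $w$ has two levels, like the null vectors in [10]. Put
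$$\rho=\sqrt{1-1/t}\ge1/2,\qquad a^2=\rho-\rho^2+\rho^3,$$
and define $k_1,k_2$ by $k_1+k_2=1$ and $k_2/k_1=a^2/\rho^4$. Let $v$ be constant of length $k_1$. Let $w$ begin with a piece of length $k_2$ and height $\rho^2/\sqrt{k_1}$, whose norm is $a$. Complete $w$ to a unit vector with a piece of height $\beta=\rho(1-\rho)/\sqrt{k_1}$, which is no higher than the first.

The second piece of $w$ has $l_1$ norm
$$(1-a^2)/\beta=\sqrt{k_1}\,(1+\rho^2)/\rho=\sqrt{k_1}+a\sqrt{k_2},$$
which equals that of $v$ and the first piece together. The limiting value of $\theta_s(B)^2$ is at most
$$a^2+(t-k_2)\beta^2=1-\frac{(1+\rho^2)(1-\rho)}{1+\rho}=f(t)^2.$$

(c) Put $\theta=ct$. If $\theta\ge1/2$, then $\sqrt{7t}/4<ct$ and (a) applies. So let $\sqrt2-1<\theta<1/2$. We perturb the first example in (a), now using the unit $n=tL$. Its lengths become
$$\alpha=\frac1{\theta\sqrt2}>1,\qquad\omega=\frac{\sqrt2}{\theta}>2,\qquad\kappa=\frac{\sqrt2-1}{2\theta}<\frac12$$
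for $v$, for $w$, and for the head of $w$, respectively. Note that $\alpha+\kappa=1/t$ and $\alpha\omega=\theta^{-2}$.

On $[0,\omega]$, let $y$ equal $1/\kappa$ on $[0,\kappa]$ and $-1/(\omega-\kappa)$ elsewhere. Its integral is zero. Its integral over any set of length one has absolute value at most $(\omega-1)/(\omega-\kappa)$. The inequality $\theta>\sqrt2-1$ is exactly what allows us to choose $\sigma$ with
$$\frac1{2\theta}<\sigma<\frac{\omega-\kappa}{\omega-1}.$$
Fix $\lambda>0$ so small that $2\sigma\theta>1+\lambda/2$ and that $z=\lambda+\sigma y$ satisfies $\sup_{|I|=1}\left|\int_Iz\right|<1$. Let $K$ have a group of columns of length $\alpha$ equal to the constant function $\mathbf 1$, and a group of length $\varepsilon$ equal to $z$.

Consider a block of $K$ whose rows form a set $I$ of length one and whose columns have total length one, of which $\varepsilon'\le\varepsilon$ lies in the second group. Its squared norm is the top eigenvalue of $(1-\varepsilon')\mathbf 1\mathbf 1^T+\varepsilon'zz^T$ on $L^2(I)$. Perturbation of a simple eigenvalue gives, uniformly in $I$, the value
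$$1-\varepsilon'\Bigl(1-\bigl(\textstyle\int_Iz\bigr)^2\Bigr)+O(\varepsilon'^2).$$
This is at most one when $\varepsilon$ is small. On the other hand, testing $KK^T$ on $\mathbf 1$ gives $\|K\|^2\ge(\alpha+\varepsilon\lambda^2)\omega>\theta^{-2}$. Hence all such blocks of $B=K/\|K\|$ have norm at most $1/\|K\|<\theta$.

The leading left singular vector of $K$ is proportional to $\mathbf 1+\varepsilon\lambda\sigma y/\alpha+O(\varepsilon^2)$. The right one is proportional to $1$ on the first group and $\lambda+O(\varepsilon)$ on the second. Normalize both, and select the first group of columns together with the rows $[0,\kappa]$. The selected $l_1$ mass exceeds the remaining mass by
$$\frac{\alpha-\varepsilon\lambda}{\sqrt{\alpha+\varepsilon\lambda^2}}+\frac{2\kappa-\omega+2\varepsilon\lambda\sigma/\alpha}{\sqrt\omega}+O(\varepsilon^2)=\frac{\varepsilon\lambda}{\sqrt\alpha}\Bigl(2\sigma\theta-1-\frac\lambda2\Bigr)+O(\varepsilon^2).$$
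This is positive for small $\varepsilon$, and the selected set has at most $L$ entries.

Fix such an $\varepsilon$. The block norms and the leading singular vectors depend continuously on the lengths, so both strict inequalities survive rounding for all large $L$. Thus $\tau(t)\le1/\|K\|<ct$. ∎

Propositions 4–6 give our main result.

**Theorem 7:** For pairs of real orthonormal bases,
$$\tau(t)=\begin{cases}(\sqrt2-0.5)\,t,&0<t\le(6-2\sqrt2)/7,\\[3pt] \sqrt{7t}/4,&1\le t\le4/3,\\[3pt] \sqrt{1-(2-1/t)(\sqrt t-\sqrt{t-1})^2},&t\ge4/3.\end{cases}$$
For every $t>(6-2\sqrt2)/7$ we have $\tau(t)<(\sqrt2-0.5)t$. For $(6-2\sqrt2)/7<t<1$,
$$\max\{\sqrt2-1,\ t\sqrt7/4\}\le\tau(t)\le\sqrt{7t}/4.$$

*Proof:* Only the lower bound $t\sqrt7/4$ remains to be shown. For $s\le L$, Proposition 3(a) with $r=r'=L$ gives $\theta_L\le(L/s)\theta_s$. For $s\ge L$ we have $\theta_L\le\theta_s$. So $s\ge tL$ implies $\theta_L\le\theta_s/t$ when $t<1$, and Proposition 5 applies with $s=L$. ∎

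The first example in Proposition 6(a) has $ML\to c$, and $\delta_{2s}\le sM$ holds for every pair. So for ratios $s/L\le t_0$, the constant in $\delta_{2s}<cs/L$ is also best possible for pairs of bases.

## III. CONCLUSION

The constant $\sqrt2-0.5$ cannot be increased, but the hypothesis attached to it can be weakened. For recovery of $L$-term representations, it is enough to bound the normalized norms of blocks of side up to $(6-2\sqrt2)L/7$, in place of the individual entries. Beyond that ratio, a perturbation of the Feuer–Nemirovski example defeats the resulting condition.

For blocks of side at least $L$, two other families of examples are extremal, and the optimal bound on $\theta_s$ is $f(s/L)$. We have not determined the exact bound for $(6-2\sqrt2)/7<s/L<1$.
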